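# How Much Can TTL Cache Networks Save? Lower Bounds on the Origin Load under Bounded Timers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods give the miss probability of a TTL cache network with given timers, but they do not say how small it can be made. We study this question when no cache may serve an object more than $D$ time units after its own last miss. The benchmark is a single cache with constant timer $D$. Under renewal requests, a line of any length lowers the origin load by at most a factor $e$, provided each cache uses the $\Sigma$ policy with any timer distribution on $[0,D]$, or the $\min(\Sigma,\mathcal R)$ policy with constant timers. The constant $e$ is optimal, even for Poisson requests. For arbitrary policies driven by stopping times we prove the bound $2e^\gamma<3.57$. Beyond renewal lines there is no constant bound. A network of depth $n$ saves at most a factor $n$, and a line with Markov arrival process (MAP) requests comes arbitrarily close to it. With Poisson requests, a feedforward network of $\Sigma$ caches approaches $n-2$, and a two-leaf tree containing one history-dependent cache approaches $n-1$.

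## 1. Introduction

Time-to-Live (TTL) caches provide weak consistency by limiting how long a fetched object may be served. With such a limit, the load on the origin server cannot be lowered by lengthening the timers. One can still add caches. If each cache starts its own timer at its own miss, a copy fetched once from the origin can be handed down a chain of $n$ caches and serve requests for $n$ timer lengths. This suggests that depth can lower the origin load by a factor of up to $n$.

Berger, Gland, Singla and Ciucu [3] gave two exact methods for networks with independent timers. One treats lines with renewal requests and evictions driven by stopping times. The other treats superposition and splitting of MAPs. Both evaluate a given network. In this paper we bound what any choice of policies and timers can achieve, and we find that the two settings behave very differently.

Our results come in two parts. The first shows that renewal lines saturate. For the $\Sigma$ policy, and for the $\min(\Sigma,\mathcal R)$ policy with constant timers, no line beats one cache by more than a factor $e$. This holds for every length and every inter-request distribution, and $e$ cannot be lowered. For arbitrary stopping times the factor is at most $2e^\gamma$, where $\gamma$ is Euler's constant. The proof attaches an exponential change of measure to each request stream in the line and follows its parameter from cache to cache. A cache can lower a certain proxy for the load only by using up part of a budget, and the whole line has a budget of one.

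The second part shows that the saturation is caused by the renewal property. With MAP requests, a line comes arbitrarily close to the factor $n$. Superposition and splitting let a network generate suitable request patterns internally, so almost the same factor is possible with Poisson requests.

Section 2 reviews the policies and related work. Section 3 gives the definitions and states the results. Section 4 treats lines, Section 5 treats general networks, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Cache Models and Related Work

We consider one object and no fetch delays. A request travels towards the origin until it finds the object, and every cache at which it missed then obtains a copy. We use the policies of [3].

1. *Policy $\Sigma$* draws a timer at each miss and evicts when it expires.
2. *Policy $\mathcal R$* draws a new timer at every request.
3. *Policy $\min(\Sigma,\mathcal R)$* runs one timer of each kind and evicts when the first expires.

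Policy $\mathcal R$ alone can keep a copy indefinitely, so it falls outside our question. A zero timer means that the copy is not stored. This covers probabilistic replication as in [10].

Jung et al. [11] computed the hit probability of one $\Sigma$ cache under renewal requests. Choungmo Fofack et al. [4] analyzed lines of $\mathcal R$ caches, and [3] extended the analysis to stopping times and to MAPs. Alouf et al. [1] modeled DNS hierarchies whose caches set their own timers. Elsayed and Rizk [7] added fetch delays, and Elsayed et al. [8] optimized timers in that model. A $\Sigma$ cache with a constant timer is also a non-extending dead time, and two dead times in series have been studied in metrology [12]. These works evaluate or optimize specified networks. We know of no earlier bound on the saving that is uniform in the length of the line, the timers and the renewal law.

The closest worst-case results are those of Cohen and Kaplan [6] and Cohen, Halperin and Kaplan [5]. In their model a cache inherits the remaining lifetime of the copy it fetches. They bound the resulting *increase* in its miss rate, and, as we recall it, the constant $e$ occurs there too. In our model timers are not inherited, and we bound the *decrease* in the origin load.

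Fayazbakhsh et al. [9] observed in simulations that edge caches obtain most of the benefit of pervasive caching, and [3] asked whether this can be confirmed analytically. Our results answer a version of that question in which freshness is the constraint and origin load is the metric.

The stopped-sum description of misses and its analysis by a change of measure are taken from [3]. Choosing the tilt that makes a defective renewal law proper is the classical Cramér–Lundberg device [2]. The new ingredient is the comparison of these tilts across a cache.

## 3. Roadmap

Let a miss occur at time $0$. Let $X_1,X_2,\ldots>0$ be the subsequent inter-request times at that cache, and put $S_t=X_1+\dots+X_t$.

**Definition 1 (Stopping-Time Cache).** The next miss is the $\tau$-th request, where $\tau\ge1$ is a stopping time for the $X_t$ and the cache's own randomness. That randomness is independent of the requests and of the other caches, and it is redrawn at each miss. The cache is *$D$-fresh* if $S_{\tau-1}\le D$ on every request sequence.

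Policy $\Sigma$ with timer $T$ has $\tau=\min\{t:S_t>T\}$. Policy $\min(\Sigma,\mathcal R)$ with timers $T$ and $R_t$ has $\tau=\min\{t:S_t>T\text{ or }X_t>R_t\}$. Both are $D$-fresh when $T\le D$. The limit is local: each cache counts from its own miss.

**Definition 2 (Gain).** Let $N(t)$ count the origin fetches of an initially empty network in $[0,t]$. Let $N^\Sigma(t)$ count the misses of the *benchmark*, a single $\Sigma$ cache with constant timer $D$ that receives all the requests. The gain of the network is
$$\mathcal G=\liminf_{t\to\infty}N^\Sigma(t)/N(t).$$

### 3.1 Lines of Caches with Renewal Arrivals

**Theorem 1 (Upper Bounds on the Gain).** *Consider a line of $n$ $D$-fresh caches whose first cache receives renewal requests.*

*(a) If every cache uses $\Sigma$ or $\min(\Sigma,\mathcal R)$ with constant timers, then $\mathcal G\le(1+1/n)^n$.*

*(b) If every cache is as in (a) or uses $\Sigma$ with an arbitrary timer distribution on $[0,D]$, then $\mathcal G\le e$.*

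*(c) For arbitrary stopping-time caches, $\mathcal G\le2e^\gamma$.*

For example, with Poisson requests of rate $\lambda$, every line as in (b) sends at least a fraction $1/(e(1+\lambda D))$ of them to the origin.

**Theorem 2 (Tightness).** *For $n\ge2$, lines of $n$ $D$-fresh $\Sigma$ caches with constant timers and Poisson requests have gains arbitrarily close to $(1+\frac1{n-1})^{n-1}$.*

Thus (a) is sharp up to one cache, and the constant in (b) is optimal.

### 3.2 Feedforward Networks and MAP Arrivals

The *depth* of a network is the largest number of caches on a path to the origin.

**Theorem 3 (Linear Gain).** *Every feedforward network of $D$-fresh caches with depth $n$ has $\mathcal G\le n$. Conversely, there are such networks with gain arbitrarily close to*

*(a) $n$, for $n\ge2$: lines of $\Sigma$ caches with constant timers and MAP requests;*

*(b) $n-1$, for $n\ge3$: trees with two Poisson leaves, made of $\Sigma$ caches and one other stopping-time cache;*

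*(c) $n-2$, for $n\ge5$: networks of $\Sigma$ caches with probabilistic splitting and one Poisson source.*

From now on we rescale time so that $D=1$.

## 4. Lines of Caches

Every request stream in the line is a renewal process. By the law of large numbers, the fraction of the original requests that pass the first $j$ caches is
$$M_j=\prod_{i\le j}\frac1{\mathbb E[\tau_i]},\qquad M_0=1.$$
The expectations are finite because $\tau_i-1$ is at most the number of renewals in $(0,1]$. If $M^\Sigma$ is the miss probability of the benchmark, then $\mathcal G=M^\Sigma/M_n$.

Call an inter-request time *long* if it exceeds $1$. A request that ends a long gap misses in every remaining cache.

We may assume that long gaps have positive probability in the original stream. Otherwise, replace each gap independently by $2$ with probability $\varepsilon$. The number of requests between two origin fetches then becomes the minimum of its original value and an independent geometric variable. By monotone convergence, $M_n$ and $M^\Sigma$ tend to their original values as $\varepsilon\downarrow0$.

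If all gaps of some stream are long, the remaining caches never hit and can be discarded.

### 4.1 A Potential for Renewal Streams

**Definition 3 (Potential).** Consider a stream with generic gap $X$ that carries a fraction $M$ of the original requests. Let $q=\mathbb P(X>1)$, and let $\kappa>0$ solve
$$\mathbb E[e^{\kappa X};\,X\le1]=1,$$
with $\kappa=\infty$ if $q=1$. Put
$$p=e^{-\kappa},\qquad b=Mq,\qquad \rho=\frac b{1-p}.$$

Here $b$ is the load that no later cache can remove, $\rho$ is our proxy for the load, and $p$ is the budget.

Fix a cache whose input has $0<q<1$. Write $S=S_\tau$, and use primes for the quantities of its miss stream. Under $\tilde{\mathbb P}$, let the $X_t$ be i.i.d. with law $\tilde F(dx)=e^{\kappa x}\,\mathbb P(X\in dx)$ on $(0,1]$, and leave the cache's randomness unchanged.

Only the last gap $X_\tau$ can be long. Summing over the values of $\tau$ therefore gives, for $\varphi\ge0$,
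$$\mathbb E[\varphi(S);X_\tau\le1]=\tilde{\mathbb E}[e^{-\kappa S}\varphi(S)],\qquad \mathbb P(X_\tau>1)=q\,\mathbb E[\tau]. \tag{1}$$
Under $\tilde{\mathbb P}$ we have $0<S\le2$.

**Lemma 1 (End Points).** *Every stream has $\rho\le M$. The original stream has $\rho_0\ge M^\Sigma$.*

*Proof.* Both claims are trivial if $q=1$. Otherwise $1-q=\tilde{\mathbb E}[e^{-\kappa X}]\ge p$, which gives the first. The benchmark has $S>1$, so (1) yields $q\,\mathbb E[\tau]=1-\tilde{\mathbb E}[e^{-\kappa S}]\ge1-p$. This gives the second. $\square$

We next compute the effect of one cache. Let $\tilde q=\tilde{\mathbb P}(S>1)$. By (1), the exponent $\delta=\kappa'-\kappa$ solves
$$\tilde{\mathbb E}[e^{\delta S};S\le1]=1, \tag{2}$$
so $\delta\ge0$. If $\tilde q=0$, then $\delta=0$ and $q'=q\,\mathbb E[\tau]$. In that case $p$, $b$ and $\rho$ are unchanged, so we assume $\tilde q>0$ below. Define
$$\xi=1-e^{-\delta},\qquad \Delta=p-p'=p\xi,\qquad \Gamma=\tilde{\mathbb E}[e^{\kappa(2-S)}\mid S>1]\ge1.$$
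For $\tilde q<1$ we have $0<\delta<\infty$, and we also define
$$\chi(s)=\frac{\xi}{1-p'}\cdot\frac{1-e^{-\kappa's}}{1-e^{-\delta s}},\qquad
\bar\chi=\frac{\tilde{\mathbb E}[(e^{\delta S}-1)\chi(S);S\le1]}{\tilde{\mathbb E}[e^{\delta S}-1;S\le1]}.$$
For $\tilde q=1$ we have $q'=\xi=1$ and $p'=0$, and we set $\bar\chi=1$.

**Lemma 2 (Input-Output Identity).** *For every $1$-fresh cache with $\tilde q>0$,*
$$\frac b{b'}=1-\frac{p\Delta}{1-p'}\cdot\frac\Gamma{\bar\chi},\qquad
\frac\rho{\rho'}=1+\Delta+\frac{p\Delta}{1-p}\Big(1-\frac\Gamma{\bar\chi}\Big). \tag{3}$$

*Proof.* By (1),
$$q'=q\,\mathbb E[\tau]+\tilde{\mathbb E}[e^{-\kappa S};S>1]=q\,\mathbb E[\tau]+p^2\Gamma\tilde q.$$
Since $M'=M/\mathbb E[\tau]$, it follows that $b/b'=q\,\mathbb E[\tau]/q'=1-p^2\Gamma\tilde q/q'$.

If $\tilde q<1$, then (1) and (2) give
$$\tilde q=\tilde{\mathbb E}[e^{\delta S}-1;S\le1],\qquad q'=\tilde{\mathbb E}[e^{\delta S}-e^{-\kappa S};S\le1].$$
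Also $(e^{\delta s}-1)\chi(s)=\frac{\xi}{1-p'}(e^{\delta s}-e^{-\kappa s})$. Hence
$$\bar\chi=\frac{\xi}{1-p'}\cdot\frac{q'}{\tilde q}, \tag{4}$$
which holds for $\tilde q=1$ as well. This proves the first identity. For the second, multiply by $(1-p')/(1-p)$ and use $1-p'=1-p+\Delta$. $\square$

It remains to compare $\Gamma$, which depends on the newly created long gaps, with $\bar\chi$, which depends on the short gaps that remain. The following elementary facts are proved in Appendix A.

**Lemma 3 (Shape of $\chi$).** *The function $\chi$ is nonincreasing on $(0,\infty)$, and $1\le\chi(s)\le e^{\kappa(1-s)/2}$ for $0<s\le1$, with equality at $s=1$.*

### 4.2 The $\Sigma$ and $\min(\Sigma,\mathcal R)$ Policies

Consider a cache with a possibly random $\Sigma$ timer in $[0,1]$ and a constant $\mathcal R$ timer $R\in[0,\infty]$. The case $R=\infty$ is policy $\Sigma$.

Let $V=\sum_{k\ge0}(\tilde F|_{(0,R]})^{*k}$, with $V[0,w]=0$ for $w<0$. For $\eta\in[0,1)$, let $Z$ be the first partial sum $S_k$ that exceeds $\eta$. Let $\mathcal B$ be the event that all steps up to and including that one are at most $R$. Finally, put
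$$h(z)=e^{\kappa(1-z)^+/2}.$$

**Lemma 4 (Overshoot).** *$\Gamma$ is at least the infimum of*
$$\Gamma(\eta,T):=e^{\kappa\eta}\,\frac{\tilde{\mathbb E}\big[V[0,T-Z]\,h(Z);\mathcal B\big]}{\tilde{\mathbb E}\big[V[0,T-Z];\mathcal B\big]}$$
*over all $\eta\in[0,1)$ and all values $T$ of the $\Sigma$ timer for which the denominator is positive.*

*Proof.* We have $\tau>k$ exactly when $S_k\le T$ and $X_1,\dots,X_k\le R$. If moreover $S_{k+1}>1$, then $\tau=k+1$. Condition on $T$ and on the last gap $X_{k+1}=1-\eta$, and sum over $k$. This shows that $\Gamma$ is a weighted average of the ratios
$$\frac1{V(\eta,T]}\int_{(\eta,T]}e^{\kappa(1+\eta-x)}\,V(dx). \tag{5}$$

A possibly defective renewal measure satisfies $V(u,w]\le V[0,w-u]$, as one sees by restarting at the first renewal after $u$. Therefore
$$\int_{[0,w]}u\,V(du)=\int_0^wV(u,w]\,du\le\int_0^wV[0,u]\,du=wV[0,w]-\int_{[0,w]}u\,V(du).$$
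So the normalized restriction of $V$ to $[0,w]$ has mean at most $w/2$.

On $(\eta,\infty)$, the measure $V$ is the expectation, on $\mathcal B$, of $V$ shifted by $Z$. For $Z\le T$, the shifted measure gives mass $V[0,T-Z]$ to $(\eta,T]$. The mean position of this mass is at most $(Z+T)/2\le(1+Z)/2$. By Jensen's inequality, its average of $e^{\kappa(1+\eta-x)}$ is at least $e^{\kappa\eta}h(Z)$. Hence (5) is at least $\Gamma(\eta,T)$. $\square$

**Lemma 5 (Constant Timers).** *For $\Sigma$ and $\min(\Sigma,\mathcal R)$ with constant timers, $\rho/\rho'\le1+\Delta$.*

*Proof.* By (3) it suffices to show $\Gamma\ge\bar\chi$. This is clear if $\tilde q=1$, so let $0<\tilde q<1$. Put $s_0=\min(T,R)$, which is positive because $\tilde q>0$.

Every inter-miss time exceeds $s_0$. Lemma 3 therefore gives $\bar\chi\le\chi(s_0)\le e^{\kappa(1-s_0)/2}$. On $\mathcal B\cap\{Z\le T\}$ we have $Z\le\eta+s_0$, and so $e^{\kappa\eta}h(Z)\ge e^{\kappa(1-s_0)/2}$. Lemma 4 completes the proof. $\square$

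With a random timer, the short inter-miss times and the long ones may come from different timer values. We link them by running the cache a second time on the same requests.

**Lemma 6 (Random Timers).** *For $\Sigma$ with any timer distribution on $[0,1]$, $\rho/\rho'\le e^\Delta$.*

*Proof.* We show that
$$\Gamma\ge\Big(1-\frac{(1-p)\xi}2\Big)\bar\chi. \tag{6}$$
Then (3) gives $\rho/\rho'\le1+\Delta+\Delta^2/2\le e^\Delta$. Again we may assume $0<\tilde q<1$.

Fix $\eta$ and $T$. Here $\mathcal B$ is the sure event. Both $V[0,T-z]$ and $h(z)$ are nonincreasing in $z$, so Chebyshev's association inequality gives $\Gamma(\eta,T)\ge e^{\kappa\eta}\,\tilde{\mathbb E}[h(Z)]$.

Run the cache, with fresh timers, on the walk that defines $Z$. Let $Z'$ be its first miss after time $\eta$. Then $Z'\ge Z$, and so
$$\Gamma(\eta,T)\ge e^{\kappa\eta}\,\tilde{\mathbb E}[h(Z')]. \tag{7}$$

Let $\mathcal A$ be the event that no inter-miss time up to $Z'$ is long. Let $H$ be the $\tilde{\mathbb P}$-law of $S$ restricted to $(0,1]$, and put
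$$W=\sum_{k\ge0}H^{*k},\qquad I(\theta)=\int_{[0,\eta]}e^{\theta x}\,W(dx).$$
On $[0,\eta]$, the measure $W|_{[0,\eta]}*H$ equals $W$ without its atom at zero. On $(\eta,\infty)$, it is the law of $Z'$ on $\mathcal A$. Thus, for every real $\theta$,
$$\tilde{\mathbb E}[e^{\theta Z'};\mathcal A]=1-\big(1-\tilde{\mathbb E}[e^{\theta S};S\le1]\big)I(\theta).$$

Taking $\theta=\delta$ and using (2) shows that $d\mathbb Q=e^{\delta Z'}1_{\mathcal A}\,d\tilde{\mathbb P}$ is a probability measure. Taking $\theta=0$ and $\theta=-\kappa$ gives
$$\mathbb E_{\mathbb Q}[1-e^{-\delta Z'}]=\tilde q\,I(0),\qquad
\mathbb E_{\mathbb Q}[1-e^{-\kappa'Z'}]=q'I(-\kappa)\ge q'e^{-\kappa\eta}I(0).$$
We substitute these into (4) and apply Chebyshev's inequality again, now to an increasing and a nonincreasing function:
$$\bar\chi\le e^{\kappa\eta}\,\frac{\mathbb E_{\mathbb Q}[(1-e^{-\delta Z'})\chi(Z')]}{\mathbb E_{\mathbb Q}[1-e^{-\delta Z'}]}\le e^{\kappa\eta}\,\mathbb E_{\mathbb Q}[\chi(Z')]. \tag{8}$$

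On the other hand, $h\ge1$ implies
$$\tilde{\mathbb E}[h(Z')]\ge1+\tilde{\mathbb E}[h(Z')-1;\mathcal A]=\mathbb E_{\mathbb Q}\big[1+e^{-\delta Z'}(h(Z')-1)\big].$$
In view of (7), (8) and Lemma 4, inequality (6) follows once we prove that, for all $s>0$,
$$1+e^{-\delta s}(h(s)-1)\ge\Big(1-\frac{(1-p)\xi}2\Big)\chi(s). \tag{9}$$

For $s\ge1$ this holds because $\chi(s)\le1$. For $s<1$ we have $h(s)\ge\chi(s)$, so the left side is at least $\chi(s)-(1-e^{-\delta s})(\chi(s)-1)$. Put $u=1/\chi(s)$, which lies in $[\sqrt p,1]$ by Lemma 3. The definition of $\chi$ gives $(1-e^{-\delta s})\chi(s)\le\xi$. Hence
$$(1-e^{-\delta s})(\chi(s)-1)\le\xi\chi(s)\,u(1-u)\le\xi\chi(s)\,\frac{1-u^2}2\le\xi\chi(s)\,\frac{1-p}2,$$
which is (9). $\square$

*Proof of Theorem 1(a) and (b).* The decrements $\Delta_j=p_{j-1}-p_j$ are nonnegative and sum to at most $1$. By Lemma 1,
$$\mathcal G\le\frac{\rho_0}{\rho_n}=\prod_{j=1}^n\frac{\rho_{j-1}}{\rho_j}.$$
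In case (a), Lemma 5 and the arithmetic–geometric mean inequality bound the product by $\prod_j(1+\Delta_j)\le(1+1/n)^n$. In case (b), Lemmas 5 and 6 bound it by $\exp(\sum_j\Delta_j)\le e$. $\square$

### 4.3 Arbitrary Stopping Times

Lemma 4 is not available for a general stopping time, so we use a different potential. Let $E_1(x)=\int_x^\infty e^{-u}\,du/u$, and recall that $E_1(x)=-\gamma-\log x+o(1)$ as $x\downarrow0$.

**Lemma 7 (General Policies).** *No $1$-fresh cache decreases $b\,e^{E_1(2\kappa)}$.*

*Proof.* If $\tilde q<1$, then $\bar\chi\le\chi(0+)=\xi\kappa'/((1-p')\delta)$. Together with $\Gamma\ge1$ and (3), this gives
$$b/b'\le1-e^{-2\kappa}(1-\kappa/\kappa').$$
The same bound holds for $\tilde q=1$, with $\kappa'=\infty$.

Let $L(u)=-\log\big(1-e^{-2\kappa}(1-\kappa/u)\big)$ for $u\ge\kappa$. Then $L(\kappa)=0$. Since $(e^{2x}-1)/x$ is increasing,
$$L'(u)=\frac1{u\,\big(1+u(e^{2\kappa}-1)/\kappa\big)}\ge\frac{e^{-2u}}u.$$
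Hence $\log(b'/b)\ge L(\kappa')\ge E_1(2\kappa)-E_1(2\kappa')$. $\square$

*Proof of Theorem 1(c).* Append a $\Sigma$ cache with constant timer $1$. All its output gaps are long, so the quantity in Lemma 7 ends at $M_{n+1}\le M_n$. With Lemma 1 we obtain
$$M_n\ge b_0\,e^{E_1(2\kappa_0)}\ge M^\Sigma\,(1-e^{-\kappa_0})\,e^{E_1(2\kappa_0)}.$$
The function $(1-e^{-\kappa})e^{E_1(2\kappa)}$ has logarithmic derivative $1/(e^\kappa-1)-e^{-2\kappa}/\kappa\ge0$. Its limit at zero is $e^{-\gamma}/2$. Therefore $M_n\ge M^\Sigma/(2e^\gamma)$. $\square$

### 4.4 Examples

The extremal lines first make the stream almost periodic and then spend the budget in equal parts.

*Proof of Theorem 2.* Let the requests be Poisson with rate $\lambda>4$. Give the first cache the timer $T_1=1-\lambda^{-1/2}>1/2$. Then $\mathbb E[\tau_1]=1+\lambda T_1$, and its inter-miss time $Y$ is $T_1$ plus an exponential variable of rate $\lambda$.

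Put $\sigma=\mathbb P(Y\le1)=1-e^{-\sqrt\lambda}$. Choose $T_1<T_2<\dots<T_n=1$ so that
$$\mathbb P(T_j<Y\le T_{j+1})=\frac{\sigma}{n-1}.$$
The sum of any two gaps after the first cache is long. By induction, the input law of cache $j+1$, restricted to $[0,1]$, is therefore the law of $Y$ restricted to $(T_j,1]$. So $\tau_{j+1}$ equals $2$ with probability $\sigma/(n-1)$, and equals $1$ otherwise. Consequently
$$\mathcal G=\frac{1+\lambda T_1}{1+\lambda}\Big(1+\frac\sigma{n-1}\Big)^{n-1}\longrightarrow\Big(1+\frac1{n-1}\Big)^{n-1}\quad\text{as }\lambda\to\infty.\qquad\square$$

## 5. Feedforward Cache Networks

We begin with the upper bound in Theorem 3. A hit at a cache occurs within one time unit of a miss at that cache, and that miss was served closer to the origin. By induction, every request occurs at most $n$ time units after an origin fetch. Benchmark misses are more than one unit apart, so a closed interval of length $n$ contains at most $n$ of them. Hence $N^\Sigma(t)\le nN(t)$.

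### 5.1 Lines with MAP Arrivals

All three constructions end in the same line of caches. Given $m\ge1$ and $0<\varepsilon<1/(8n)$, fix numbers
$$1>g_0>\theta_1>g_1>\theta_2>\dots>\theta_m>g_m>1-\varepsilon. \tag{10}$$
The *peeling line* consists of $m$ $\Sigma$ caches with constant timers $\theta_m,\dots,\theta_1$, in the order in which a request meets them.

**Lemma 8 (Peeling).** *Suppose the peeling line receives a gap longer than $\theta_1$, followed by $m+1$ requests with successive gaps $g_1,\dots,g_m$. Then only the first of these requests reaches the origin. The same holds for any perturbed gaps that satisfy the inequalities $\theta_1>g_1>\dots>\theta_m>g_m$.*

*Proof.* All caches are empty when the first request arrives. By induction, the cache with timer $\theta_i$ receives the first $i+1$ requests. The first $i$ of them miss, because $g_1,\dots,g_{i-1}>\theta_i$. The last one hits, because $g_i<\theta_i$. $\square$

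*Proof of Theorem 3(a).* Let $m=n-1$, and place a $\Sigma$ cache with timer $1/2$ in front of the peeling line. A *block* consists of requests at the times
$$a_i=g_1+\dots+g_i\quad(0\le i\le m),\qquad u_i=i(1+\varepsilon)\quad(1\le i\le m).$$
Blocks are separated by gaps of length $2$.

Since $0<u_i-a_i<1/2$ and $g_i>1/2$, the first cache forwards exactly the $a_i$. By Lemma 8, a block causes one origin fetch. The benchmark misses at $0,u_1,\dots,u_m$, which is $n$ times per block.

Now replace every gap by an independent Erlang variable of order $k$ with the same mean. The result is a MAP. All the comparisons above are strict, so a block behaves as described with probability tending to one as $k\to\infty$. Every block has $2n-1$ requests. By the law of large numbers, the gain tends to $n$. $\square$

### 5.2 Superposition

Two almost periodic streams with slightly different periods form a clock, because their relative phase tells the time modulo a long beat period. A stopping-time cache can read this clock and release requests in the pattern required by Lemma 8. This gives Theorem 3(b). The details are in Appendix B.

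### 5.3 Probabilistic Splitting

With splitting, $\Sigma$ caches suffice. We copy a periodic signal into several branches, delay each copy by a different amount, and merge the branches again. The branches are dependent, so their superposition is not the Kronecker sum of independent MAPs used in [3]. We argue on sample paths instead.

*Proof of Theorem 3(c).* Let $m=n-4$ and $\ell=1-\varepsilon$. Define delays by $t_1=2\ell/3$ and $t_{i+1}=t_i+g_i-\ell$ for $1\le i\le m$. Then $t_1<\dots<t_{m+1}<11\ell/12$.

Let $K$ be large. Split a Poisson source into a main stream of rate $K^4$ and $m+1$ side streams of rate $K$. The network consists of the following $\Sigma$ caches.

1. Cache $A$ receives the main stream. Its timer is $\ell$ with probability $K^{-3}$, and zero otherwise. Its misses are split uniformly among $m+1$ branches.
2. Cache $B_i$ receives branch $i$ and side stream $i$. Its timer is $t_i$ with probability $K^{-2}$, and zero otherwise.
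3. Cache $C_i$ receives the misses of $B_i$ and has timer $\ell/2$.
4. Cache $E$ receives the misses of all the $C_i$ and has a constant timer $\theta_0\in(\ell,g_m)$. It feeds the peeling line.

The depth is $m+4=n$.

*Good cycles.* A cycle starts whenever a nonzero timer of $A$ expires. Cache $A$ then forwards a burst of requests and stays silent for time $\ell$. The burst has a geometric size of mean $K^3$ and an exponential duration of rate $K$.

Mark each request entering $B_i$ in advance with the timer it would draw on a miss. With these marks the cycles are i.i.d. Put $\zeta=K^{-1/2}$, and call a cycle *good* if all of the following hold:

- its burst lasts at most $\zeta$;
- every branch receives a burst request with a nonzero mark;
- no side request has a nonzero mark;
- every side stream has a request in every subinterval of length $\zeta$.

For fixed $n$, the first and last conditions fail with probability $O(\sqrt K\,e^{-\sqrt K/2})$. The other two fail with probability $O(1/K)$.

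*A run of good cycles.* Let such a run have starting times $s_1,s_2,\dots$, so that $s_{k+1}-s_k\in[\ell,\ell+\zeta]$. Take $K$ large. Whatever its initial state, $B_i$ is empty at $s_k$ for every $k\ge2$. It sets the timer $t_i$ during $[s_k,s_k+\zeta]$. After that timer expires, it forwards every request until it sets a timer in the next cycle.

The output of $B_i$ therefore alternates between pauses longer than $\ell/2$ and active periods shorter than $\ell/2$. So $C_i$ forwards exactly the first request of each active period, at a time
$$v_{k,i}\in(s_k+t_i,\;s_k+t_i+2\zeta].$$
Up to errors of $3\zeta$,
$$v_{k+1,i}-v_{k,i}=\ell<\theta_0,\qquad v_{k+1,i+1}-v_{k,i}=g_i>\theta_0.$$

Thus a miss of $E$ at $v_{k,i}$ with $i\le m$ is followed by a miss at $v_{k+1,i+1}$. A miss at $v_{k,m+1}$ is followed by a miss at $v_{k+2,1}$, after a gap longer than $1$. For large $K$, Lemma 8 applies to the output of $E$. After a transient of $O(n)$ cycles, the origin sees one request in every $m+2=n-2$ cycles.

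*Long-run rate.* Group the cycles into batches of $w$. A batch of good cycles causes at most $w/(n-2)+c$ origin fetches, where $c$ depends only on $n$. Any batch causes at most one plus its duration divided by $\theta_1$, because the last cache has timer $\theta_1$. Every batch lasts at least $w\ell$.

The batches are i.i.d., so the law of large numbers gives
$$\limsup_{t\to\infty}\frac{N(t)}t\le\frac{w/(n-2)+c+o(1)}{w\ell}\qquad\text{as }K\to\infty.$$
The miss rate of the benchmark tends to $1$ as $K\to\infty$. Choosing $\varepsilon$ small, then $w$ large, and then $K$ large completes the proof. $\square$

## 6. Conclusion

Under a per-cache age limit, a line with renewal requests can improve on one cache only by a constant factor. The optimal constant is $e$ for $\Sigma$ caches and for $\min(\Sigma,\mathcal R)$ caches with constant timers. MAP requests, superposition and splitting each permit a gain within an additive constant of the depth, in the settings of Theorem 3. These constructions use finely tuned timers and show what is possible, not what is typical.

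Two questions remain. For arbitrary stopping times, and in particular for $\min(\Sigma,\mathcal R)$ with random timers, we have only placed the optimal constant between $e$ and $2e^\gamma$. We also do not settle whether trees with Poisson leaves can achieve unbounded gain using only $\Sigma$ and $\min(\Sigma,\mathcal R)$ caches.

## Appendix

### A. Proof of Lemma 3

The definition gives $\chi(1)=1$. Since $\kappa'>\delta$ and $x/(e^x-1)$ is decreasing,
$$(\log\chi)'(s)=\frac{\kappa'}{e^{\kappa's}-1}-\frac\delta{e^{\delta s}-1}\le0.$$
Since $x\coth x$ is increasing,
$$(\log\chi)'(s)+\frac\kappa2=\frac{\kappa'}2\coth\frac{\kappa's}2-\frac\delta2\coth\frac{\delta s}2\ge0.$$
So $\log\chi(s)+\kappa s/2$ is nondecreasing. For $s\le1$ it is therefore at most its value $\kappa/2$ at $s=1$. $\square$

### B. Proof of Theorem 3(b)

Let $m=n-2$ and $\Pi=g_0+\dots+g_m$, so that $\Pi>(n-1)(1-\varepsilon)$. For an integer $k\ge2$, put $a=\Pi/(k+1)$ and $a'=\Pi/k$. Choose $k$ so large that $10a'$ is smaller than the difference between any two consecutive terms of (10).

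The two leaves receive independent Poisson streams of rate $\lambda$. They are $\Sigma$ caches with timers $a$ and $a'$. Their misses are merged at a middle cache, which feeds the peeling line. The depth is $m+2=n$.

*The clock.* Divide time into windows of length $w$, and let $\zeta>0$ be small. A window is *good* if each source has a request in every subinterval of length $\zeta$. Distinct windows are good independently, with probability tending to one as $\lambda\to\infty$.

In a good window, successive misses of the two leaves have gaps in $(a,a+\zeta]$ and $(a',a'+\zeta]$, respectively. They therefore lie within $O(\zeta)$ of lattices $\phi+a\mathbb Z$ and $\phi'+a'\mathbb Z$. Here and below, the constants in $O(\zeta)$ may depend on $n$, $k$ and $w$. Define
$$c(t)=\Pi\Big(\frac{t-\phi}a-\frac{t-\phi'}{a'}\Big)\bmod\Pi.$$
Since $\Pi/a-\Pi/a'=1$, this equals $t$ plus a constant, modulo $\Pi$. It depends only on the two lattices, and not on the representatives $\phi$ and $\phi'$.

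Call $t$ a *target* if $c(t)=g_1+\dots+g_i$ for some $0\le i\le m$. The gaps between targets are $g_1,\dots,g_m,g_0$, repeated cyclically.

*The policy.* After a miss at time $s$, the middle cache holds the object during $[s,s+3a']$. Among the requests of that period it looks for one pair at a distance in $[a,a+\zeta]$ and one pair at a distance in $[a',a'+\zeta]$. It takes a member of the first pair as $\phi$ and a member of the second as $\phi'$, and computes the resulting estimate of $c$.

It evicts at the first estimated target after $s+3a'$, or at $s+1$ if that is earlier or no such pairs exist. This rule uses only the requests since the last miss. It defines a $1$-fresh stopping-time cache.

*Analysis.* Away from the ends of a good window, both pairs exist. For small $\zeta$, the first pair cannot consist of two misses of the second leaf, because $a+\zeta<a'$. So it contains a miss of the first leaf, and both its members are within $O(\zeta)$ of the first lattice.

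Likewise, the second pair cannot consist of two misses of the first leaf, because $a'$ is not a multiple of $a$. Both its members are therefore within $O(\zeta)$ of the second lattice. The estimate of $c$ thus has error $O(\zeta)$.

Since $g_0+4a'<1$, the eviction occurs within $O(\zeta)$ of a target. The next miss follows within time $a+\zeta$. From then on the middle cache misses once at each successive target, with an error below $2a'$. By the choice of $k$, Lemma 8 applies.

A good window therefore causes at most $w/\Pi+c_0$ origin fetches, where $c_0$ depends only on $n$. Any window causes at most $1+w/\theta_1$. By the law of large numbers,
$$\limsup_{t\to\infty}\frac{N(t)}t\le\frac1\Pi+\frac{c_0}w+o(1)\qquad\text{as }\lambda\to\infty.$$
The miss rate of the benchmark is $2\lambda/(1+2\lambda)$, which tends to $1$. Choose, in this order, $\varepsilon$ small, $k$ as above, $w$ large, $\zeta$ small and $\lambda$ large. The gain is then arbitrarily close to $n-1$. $\square$
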